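# Optimal concentration exponents for step-wise importance weight corrections

Claude

*Autonomous unpublished manuscript*

**Keywords:** Off-policy estimation; Importance weighting; Reinforcement learning; Subgaussian concentration; Minimax lower bounds

## Abstract

Metelli, Russo and Restelli proved that a *power mean* (PM) correction of the importance weight gives a subgaussian off-policy estimator, and they left its extension to reinforcement learning open. There, weights are commonly corrected one step at a time. We determine how much of the guarantee survives. A correction has *memory* $r$ if it is computed along the trajectory by an $r$-dimensional linear recursion. We study estimators that average bounded returns against such weights, when the weight of the whole $H$-step trajectory has a bounded second moment. For fixed $H$ and $r$, the best worst-case error with polylogarithmic dependence on the confidence level is

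$$n^{-\frac{r}{2r+H-1}},$$

up to logarithmic factors. The lower bound allows signed corrections, self-normalization, and full knowledge of the policies and dynamics. A smooth correction tuned with the relevant divergences attains it. Hence no fixed memory is subgaussian once $H\ge2$. For unnormalized corrections that do not inflate the weights, we find the minimax error at every failure probability $\delta\le1/16$, again up to logarithmic factors. Finally, at $\delta=n^{-4}$ and for every $H\ge 2$, memory $(\log n)^{1+o(1)}$ is necessary and sufficient for the subgaussian rate. The results extend to moments of order $\alpha\in(1,2]$.

## 1. Introduction

Logged data often have to be used to assess a *target* policy that differs from the *behavioral* policy that produced them. *Importance weighting* (IW) does so without bias, but its weights can be heavy-tailed, and its error then grows polynomially in the inverse failure probability $1/\delta$. Metelli, Russo and Restelli [11] showed that shrinking the weight through a *power mean* (PM) reduces this dependence to $\sqrt{\log(1/\delta)}$, keeps the estimator differentiable, and is minimax optimal. They name the extension to *reinforcement learning* (RL) as future work.

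In RL, the weight is a product of $H$ one-step ratios, so there are two places to put a correction. One can transform the whole product. The analysis of [11] then applies unchanged, but the weight no longer factorizes over time, and a Bellman recursion for it needs the running product as an extra state variable. Alternatively, one can transform each ratio and then multiply, as the traces of Retrace [12] and V-trace [4] do. Between the two lie corrections that carry a finite amount of information from one step to the next.

We ask how well such corrections can concentrate. The moment of the *whole-trajectory* weight is held fixed, so the obstruction we find is separate from the familiar growth of that moment with the horizon [10].

**Original contributions.** Returns are bounded throughout. For a bounded second moment, the results are as follows.

- We prove a *minimax lower bound* of order $n^{-r/(2r+H-1)}$, up to logarithmic factors, for all corrections with memory $r$, for fixed $H\ge2$ and $r$ and for $\delta\le n^{-2H}$. The main tool is a quantitative pumping lemma for low-rank tensors (Section 3).
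- For unnormalized corrections that do not inflate the weights, we treat all $\delta\le1/16$. At fixed $\delta$ and large $n$, a fixed memory improves on the *polynomial* bound of vanilla IW by at most a power of $\log(1/\delta)$ (Section 4).
- We construct a *smooth correction* with $r$ states that attains the exponent, given the divergences of the remaining trajectory. Under uniform bounds on the one-step divergences, step-wise PM attains the exponent $1/(H+1)$ of the case $r=1$ (Section 5).
- We show that memory $\mathcal O(\log\frac n\delta\log\log\frac n\delta)$ restores *subgaussian* concentration for every horizon. At $\delta=n^{-4}$, memory $\Omega(\log n/\log\log n)$ is necessary (Section 6).

Section 7 discusses earlier work. Proofs not given in the text are in Appendix A.

## 2. Preliminaries

This section introduces the estimation problem (Section 2.1), the class of corrections (Section 2.2), and the rates we compare (Section 2.3).

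### 2.1. Importance weighting of trajectories

Consider a Markov decision process (MDP) with horizon $H$. A trajectory $\tau$ consists of the transitions $z_t=(s_t,a_t,s_{t+1})$ for $t=1,\dots,H$. The Markov policies $\pi_{e,t}\ll\pi_{b,t}$ induce the target law $P$ and the behavioral law $Q$ of $\tau$. We write

$$\omega_t=\frac{\pi_{e,t}(a_t|s_t)}{\pi_{b,t}(a_t|s_t)},\qquad \omega=\prod_{t=1}^H\omega_t,\qquad I_\alpha(P\|Q)=\mathbb E_Q[\omega^\alpha]=\mathbb E_P[\omega^{\alpha-1}].$$

Fix $\alpha\in(1,2]$ and $I\ge2$. An *instance* is an MDP with a pair of policies such that $I_\alpha(P\|Q)\le I$. Given $n$ independent trajectories from $Q$ and a return $f(\tau)\in[-1,1]$, the goal is to estimate $\mu=\mathbb E_P[f]$.

### 2.2. Step-wise corrections

**Definition 2.1** (*Memory*). A corrected weight $\widetilde\omega$ has *memory* $r$ if

$$\widetilde\omega(\tau)=\mathbf a^\top A_1(z_1)\cdots A_H(z_H)\,\mathbf b \tag{1}$$

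for some $\mathbf a,\mathbf b\in\mathbb R^r$ and measurable maps $A_t$ into the real $r\times r$ matrices. An *estimator with memory* $r$ has the form

$$\widehat\mu=S\sum_{i=1}^n\widetilde\omega(\tau_i)f(\tau_i), \tag{2}$$

where $S$ is any real measurable function of $\tau_1,\dots,\tau_n$. Both $\widetilde\omega$ and $S$ may depend on $n$, $\delta$ and the instance, but not on $f$. The estimator is *plain* if $S=1/n$. It is *non-inflating* if $|\widetilde\omega|\le\prod_t\max\{1,\omega_t\}$.

Self-normalization corresponds to $S=1/\sum_i\widetilde\omega(\tau_i)$. Vanilla IW, step-wise truncation and step-wise PM have memory $1$ and are non-inflating. Memory $r$ covers linear combinations of $r$ such products, as well as rules driven by an automaton with $r$ states. The additive weight $1+\sum_t(\omega_t-1)$ used for slates [17] has memory $2$.

The form (1) is suited to dynamic programming. For a terminal reward $f(s_{H+1})$, the mean of the plain estimator is computed by a Bellman recursion on $r$ value functions:

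$$\mathbf v_{H+1}(s)=f(s)\mathbf b,\qquad \mathbf v_t(s)=\mathbb E_Q[A_t(z_t)\mathbf v_{t+1}(s_{t+1})\mid s_t=s].$$

### 2.3. Estimator concentration

An estimator is *$(\epsilon,\delta)$-accurate* on an instance if $\mathbb P(|\widehat\mu-\mu|>\epsilon)\le\delta$ for every $f$. We abbreviate

$$L=\log\frac1\delta,\qquad\gamma=\frac1{\alpha-1},\qquad\theta=\frac{H-1}{r},\qquad \nu=\Big(\frac{I}{n^{\alpha-1}}\Big)^{1/\alpha},$$

$$R_{H,r}=\Big(I\,(L/n)^{\alpha-1}\Big)^{\frac1{\alpha+\theta}},\qquad R_\infty=\Big(I\,(L/n)^{\alpha-1}\Big)^{\frac1\alpha}. \tag{3}$$

Vanilla IW is $(4\nu\delta^{-1/\alpha},\delta)$-accurate [11, Theorem 4.1]. For large $n$, PM applied to the whole weight has error $\mathcal O(R_\infty)$ [11, Theorem 5.1]. This is the subgaussian rate when $\alpha=2$. Following [11], we call a bound of order $L^{\beta_2}/n^{\beta_1}$ *exponential concentration*.

## 3. Minimax concentration lower bound for step-wise corrections

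We now state the main result. Its proof reduces accuracy to constraints on a tensor (Section 3.1), shows that low rank conflicts with such constraints (Section 3.2), and then tunes the instance (Section 3.3).

**Theorem 3.1** (*Minimax Lower Bound*). *Let $H\ge2$, $r\ge1$, $n\ge4$ and $\delta\le n^{-2H}$, and suppose that $R_{H,r}\le1$. There is an instance with one state and finitely many actions on which no estimator with memory $r$ is $(\epsilon,\delta)$-accurate for*

$$\epsilon=\frac{R_{H,r}}{(16Hr\log_2n)^{2H}}. \tag{4}$$

*The return on which it fails can be taken to be the indicator of one trajectory.*

### 3.1. The hard instance

**Errors below $\nu/4$.** Suppose that $n\ge4$ and $\nu\le1$, and note that $\nu\ge n^{-1/2}$. Give the first step two actions and each later step a single action. Let one of the two trajectories have target mass $\nu/4$ and behavioral mass $1/(2n)\le\nu/4$. Then $I_\alpha(P\|Q)\le I/4+1\le I$.

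With probability at least $1/2$ this trajectory is never sampled, and (2) then estimates its mass by $0$. This settles every claim with $\epsilon<\nu/4$ and $\delta<1/2$.

**The main construction.** Take an integer $m\ge0$ and reals $p,\sigma>0$ with

$$p\le\frac1{4H(m+1)},\qquad \chi:=\frac{\sigma2^m}{p^H}\le1. \tag{5}$$

There is one state, and the actions are $0,\dots,m$ and $\bot$. For $k\in\{0,\dots,m\}$, set

$$\pi_{e,1}(k)=\chi p2^{-k},\quad\omega_1(k)=(I2^k/\chi)^\gamma,\qquad \pi_{e,t}(k)=p2^{-k},\quad\omega_t(k)=2^{\gamma k}\quad(t\ge2).$$

Let $\pi_{b,t}(k)=\pi_{e,t}(k)/\omega_t(k)$. Both policies put their remaining mass on $\bot$. Since $\omega_t(k)\ge1$, we have $\omega_t(\bot)\le1$, and so

$$I_\alpha(P\|Q)\le\big(1+(m+1)pI\big)\big(1+(m+1)p\big)^{H-1}\le\tfrac34e^{1/4}I\le I.$$

For $x\in\{0,\dots,m\}^H$, call $|x|=\sum_tx_t$ its *level*. Since $1+\gamma=\alpha\gamma$, a direct computation gives

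$$P(x)=\sigma2^{m-|x|},\qquad nQ(x)=Y^\gamma\,2^{(1+\gamma)(m-|x|)},\qquad Y:=\frac{\sigma^\alpha}{p^H\nu^\alpha}. \tag{6}$$

Also $Q(x)\le P(x)\le1/2$. Let $N_x$ be the number of samples equal to $x$.

We say that $K:\{0,\dots,m\}^H\to\mathbb R$ has *rank at most $r$* if, for each $1\le t<H$, the matrix $K(y,y')$ indexed by prefixes $y$ of length $t$ and suffixes $y'$ has rank at most $r$. By (1), the function $\kappa=\widetilde\omega/\omega$ has this property.

**Lemma 3.1.** *Let $H\ge2$, $\delta\le1/16$, $0<\zeta\le1/16$, $\epsilon\ge\nu/4$ and $\sigma=\epsilon/\zeta$, and assume (5). Suppose that an estimator with memory $r$ is $(\epsilon,\delta)$-accurate for all indicators of trajectories. Then $\kappa(0)\ne0$, and $K=\kappa/\kappa(0)$ has rank at most $r$. Moreover:*

*(i) $|K(x)-1|\le8\zeta$ whenever $|x|\le m$. If the estimator is plain, then also $\kappa(0)\ge1/2$.*

*(ii) If $|x|>m$, $N\ge1$ and $\mathbb P(N_x\ge N)>4\delta$, then $|K(x)|\,2^{\gamma(|x|-m)}\le5Y^\gamma/N$.*

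*(iii) $Y^\gamma\ge\max\{\zeta^{-2},L/2\}$.*

**Proof.** We begin with (iii). Since $p^{H/\alpha}\le1/4$ and $1+\gamma\ge2$,

$$Y^\gamma=\big(\sigma/(p^{H/\alpha}\nu)\big)^{1+\gamma}\ge\zeta^{-2}.$$

A trajectory $x$ of level $m$ has $P(x)=\sigma>\epsilon$, so its estimate fails whenever $N_x=0$. Hence $\delta\ge(1-Q(x))^n\ge e^{-2Y^\gamma}$, which completes (iii).

Let $\widehat\mu_x$ be the estimate for the indicator of $x$, and let $\rho_x=N_x/(nQ(x))$. By (2),

$$\widehat\mu_x/P(x)=nS\,\kappa(x)\,\rho_x. \tag{P.1}$$

For (i), let $|x|\le m$. Then $nQ(x)\ge\zeta^{-2}$, and Chebyshev's inequality gives $\mathbb P(|\rho_x-1|>2\zeta)\le1/4$. With probability at least $1/2-2\delta>0$, the following two statements therefore hold together:

- $\rho_x$ and $\rho_0$ are within $2\zeta$ of $1$;
- $\widehat\mu_x/P(x)$ and $\widehat\mu_0/P(0)$ are within $\zeta$ of $1$.

On this event, (P.1) shows that $\kappa(0)\ne0$. Dividing (P.1) at $x$ by (P.1) at $0$ eliminates $S$ and gives

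$$|K(x)-1|\le\frac{(1+\zeta)(1+2\zeta)}{(1-\zeta)(1-2\zeta)}-1\le8\zeta.$$

If $S=1/n$, the same event gives $\kappa(0)\ge(1-\zeta)/(1+2\zeta)\ge1/2$.

For (ii), we have $\mathbb E[\rho_0\mid N_x]\le1/(1-Q(x))\le2$. By Markov's inequality, the event $\{N_x\ge N,\ \rho_0\le4\}$ has probability greater than $2\delta$. It thus contains an outcome at which both $\widehat\mu_x$ and $\widehat\mu_0$ are accurate. There $|\widehat\mu_x|\le\sigma/2+\epsilon\le\sigma$, and the same division yields

$$|K(x)|\le\frac{\sigma/P(x)}{1-\zeta}\cdot\frac{4nQ(x)}{N}\le\frac{5Y^\gamma}{N}2^{-\gamma(|x|-m)}.\qquad\square$$

### 3.2. A pumping lemma for low-rank tensors

Lemma 3.1 says that an accurate correction must keep the weights up to level $m$ and cut the larger ones. We show that a low-rank tensor cannot do both. Define

$$g=(H-1)\Big(\frac{m+1}{r}-1\Big). \tag{7}$$

**Lemma 3.2.** *For each $1\le t<H$, let $\{0,\dots,m\}$ be partitioned into at most $r$ intervals. Put $\ell_0=0$ and $h_H=m$. One can choose an interval $[\ell_t,h_t]$ from each partition so that $\ell_{t-1}\le h_t$ for $1\le t\le H$ and*

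$$\sum_{t=1}^H(h_t-\ell_{t-1})\ge m+g.$$

**Proof.** Draw $u$ uniformly from $\{0,\dots,m\}$ and choose from each partition the interval containing $u$. Then $\ell_{t-1}\le u\le h_t$. If a partition has intervals of sizes $n_i$, the chosen one has expected size $\sum_in_i^2/(m+1)\ge(m+1)/r$. The sum in the statement equals $m+\sum_{t=1}^{H-1}(h_t-\ell_t)$, so its expectation is at least $m+g$. $\square$

**Lemma 3.3** (*Pumping*). *Let $K$ have rank at most $r$, and suppose that $|K(x)-1|\le\eta:=\frac14(2r)^{1-H}$ whenever $|x|\le m$. Then, for every $q\ge1$,*

$$\max_x|K(x)|\,q^{|x|}\ge\tfrac12(2r)^{1-H}q^{m+g}. \tag{8}$$

**Proof.** For a prefix $y$ of length $t\in\{0,\dots,H\}$, let $K_y=K(y,\cdot)$ be its row. Equip functions of the suffix with the norm $\|v\|=\max_{y'}|v(y')|q^{|y'|}$. For $u\in\{0,\dots,m\}$ and $\Lambda\ge1$, define

$$\mathcal C_t(u,\Lambda)=\Big\{\sum_{|y|\le u}c_yK_y:\ \sum_yc_y=1,\ \sum_y|c_y|\le\Lambda\Big\},\qquad \phi_t(u,\Lambda)=\min_{v\in\mathcal C_t(u,\Lambda)}\|v\|.$$

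The function $\phi_t$ is nonincreasing in both arguments, and $\phi_0(0,1)$ is the left-hand side of (8).

*Step 1: extension.* Let $u\le u'\le m$. Appending the action $u'-u$ to every prefix of a minimizer gives

$$\phi_{t+1}(u',\Lambda)\le q^{-(u'-u)}\phi_t(u,\Lambda). \tag{P.2}$$

*Step 2: compression.* Let $1\le t<H$ and $\Lambda=(2r)^{t-1}$. We claim that $\{0,\dots,m\}$ splits into at most $r$ intervals $[\ell,h]$, each satisfying

$$\phi_t(\ell,2r\Lambda)\le2r\,\phi_t(h,\Lambda). \tag{P.3}$$

Build the intervals from the top. Start with $u_0=m$. Given a right endpoint $h=u_i$, take the smallest $\ell\ge0$ for which (P.3) holds; the value $\ell=h$ always qualifies. If $\ell>0$, continue with $u_{i+1}=\ell-1$.

Suppose that this produces $r+1$ right endpoints $u_0>\dots>u_r$. By construction,

$$\phi_t(u_j,2r\Lambda)>2r\,\phi_t(u_{j-1},\Lambda)\qquad(1\le j\le r). \tag{P.4}$$

Let $v_i\in\mathcal C_t(u_i,\Lambda)$ be minimizers. They lie in a space of dimension at most $r$, so $\sum_{i=0}^rc_iv_i=0$ for some coefficients with $\max_i|c_i|=1$. At the all-zero suffix, each $v_i$ is within $\Lambda\eta$ of $1$. Hence $|\sum_ic_i|\le(r+1)\Lambda\eta\le1/4$.

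Consider the tail sums $C_j=\sum_{i\ge j}c_i$. We have $|C_0|\le1/4$ and $C_{r+1}=0$, while two consecutive tail sums differ by $1$ in absolute value. So $|C_j|\ge1/2$ for some $1\le j\le r$. Put

$$v=\frac1{C_j}\sum_{i\ge j}c_iv_i=-\frac1{C_j}\sum_{i<j}c_iv_i.$$

The first expression shows that $v\in\mathcal C_t(u_j,2r\Lambda)$. The second shows that

$$\|v\|\le2r\max_{i<j}\|v_i\|=2r\,\phi_t(u_{j-1},\Lambda).$$

This contradicts (P.4) and proves the claim.

*Step 3: iteration.* Choose intervals from these partitions by Lemma 3.2. Applying (P.2) and (P.3) alternately gives

$$\phi_H\big(m,(2r)^{H-1}\big)\le(2r)^{H-1}q^{-(m+g)}\phi_0(0,1).$$

At $t=H$, the rows of level at most $m$ are numbers within $\eta$ of $1$. The left-hand side is therefore at least $1-(2r)^{H-1}\eta=3/4$. $\square$

### 3.3. Proof of Theorem 3.1

The hypotheses imply $\nu\le1$ and $L\le n$. By Section 3.1, we may assume $\epsilon\ge\nu/4$. Set

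$$p=\frac1{4H\log_2n}\le\frac1{16},\qquad\zeta=\frac{(2r)^{1-H}}{32},\qquad\sigma=\frac\epsilon\zeta=\frac{32(2r)^{H-1}p^{2H}}{(4r)^{2H}}R_{H,r}\le p^H. \tag{P.5}$$

Let $m$ be the largest integer with $\sigma2^m\le p^H$. Then $2^m\le1/\sigma\le1/\nu\le\sqrt n$, so $m+1\le\log_2n$ and (5) holds. Suppose that some estimator with memory $r$ is $(\epsilon,\delta)$-accurate for all indicators.

By Lemma 3.1(iii), a trajectory of level $m$ has behavioral mass at least $1/n$. Comparing it with $Q(0)\le1$ in (6) gives $2^{(1+\gamma)m}\le n$. Since $|x|\le Hm$, it follows that $Q(x)\ge n^{-H}$ for every $x\in\{0,\dots,m\}^H$.

Take $N=\lfloor L/(2H\log n)\rfloor\ge1$. Then $pL\le N\le L\le n$, and for every $x$,

$$\mathbb P(N_x\ge N)\ge Q(x)^N\ge\sqrt\delta>4\delta.$$

Therefore $|K(x)|2^{\gamma(|x|-m)}\le5Y^\gamma/N$ for every $x$. For $|x|>m$ this is Lemma 3.1(ii). For $|x|\le m$, the left side is at most $2$ by (i), and the right side is at least $5/2$ by (iii).

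Apply Lemma 3.3 with $q=2^\gamma$, and raise the resulting inequality to the power $\alpha-1\le1$. We obtain

$$2^gN^{\alpha-1}\le10(2r)^{H-1}Y.$$

The maximality of $m$ gives $2^g\ge2^{1-H}(p^H/\sigma)^\theta$. Substituting this, the definition of $Y$, and $N\ge pL$, we find

$$\sigma^{\alpha+\theta}\ge\frac{p^{H(1+\theta)+\alpha-1}}{10(4r)^{H-1}}R_{H,r}^{\alpha+\theta},\qquad\text{and hence}\qquad\sigma\ge\frac{p^{H+1}}{10(4r)^{H-1}}R_{H,r}.$$

By (P.5), however, the ratio of $\sigma$ to the last expression is $20(p/2)^{H-1}/r^2\le20/32$. This is a contradiction. $\square$

**Remark 3.1** (*Markov Rewards*). The indicator of $x$ is the terminal reward of a two-state MDP whose state remains "on" as long as $a_t=x_t$. Suppose that a plain estimator observes this state but is designed without knowing the transition kernel, that is, without knowing $x$. The rewarded trajectory then receives the weight $\mathbf a^\top\prod_tA_t(\text{on},x_t,\text{on})\,\mathbf b$, which has rank at most $r$ as a function of $x$. The proof above applies unchanged.

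## 4. Polynomial concentration at moderate confidence levels

Theorem 3.1 takes $\delta$ small enough that every trajectory of the construction matters. For larger $\delta$, we have to find an uncut weight that is also likely enough to be sampled. This can be done for non-inflating corrections.

**Theorem 4.1** (*Anti-concentration of Non-inflating Corrections*). *For $H\ge2$ and $r\ge1$, there is a constant $c>0$, depending only on $\alpha$, $H$ and $r$, with the following property. If $n\ge4$, $\nu\le1$ and $\delta\le1/16$, then on some one-state instance no plain non-inflating estimator with memory $r$ is $(\epsilon,\delta)$-accurate for*

$$\epsilon=\frac{c}{L^H}\min\Big\{\nu\delta^{-1/\alpha},\ \nu^{\frac\alpha{\alpha+\theta}}\Big\}. \tag{9}$$

**Proof Sketch.** When $K$ is bounded, it is at least $1/2$ somewhere on *every* level up to $m+g$. We choose a level at which one sampled trajectory is enough to spoil the estimate. Appendix A.1 contains the full proof. $\square$

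For fixed $\delta$ and large $n$, the minimum in (9) is its first term, the error of vanilla IW. Thus the anti-concentration result for vanilla IW in [11, Theorem 4.2] extends, up to a constant and a power of $L$, to every plain non-inflating correction with fixed memory. Two steps are enough for this.

## 5. Optimal step-wise corrections

This section matches the lower bounds for general $r$ (Section 5.1) and then treats step-wise PM (Section 5.2). Both arguments use the following bound.

**Lemma 5.1.** *Let $0\le w\le M$ and $\mathbb E_Q[w^\alpha]\le I$. With probability at least $1-2\delta$,*

$$\Big|\frac1n\sum_{i=1}^nw(\tau_i)f(\tau_i)-\mu\Big|\le\mathbb E_Q|w-\omega|+IM^{1-\alpha}+\frac{2ML}n.$$

**Proof.** The first term bounds the bias. The centered summands are bounded by $2M$ and have variance at most $IM^{2-\alpha}$. By Bernstein's inequality [2], the fluctuation is at most $\sqrt{2IM^{2-\alpha}L/n}+4ML/(3n)$ with the stated probability. The square root is at most $IM^{1-\alpha}+ML/(2n)$. $\square$

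### 5.1. A smooth correction with $r$ states

Set $V_1\equiv I$ and $V_{H+1}\equiv1$. For $2\le t\le H$, let

$$V_t(s)=\mathbb E_P\Big[\prod_{t'\ge t}\omega_{t'}^{\alpha-1}\,\Big|\,s_t=s\Big]\ge1$$

be the divergence of the remaining trajectory. Define $X_t=\omega_t^{\alpha-1}V_{t+1}(s_{t+1})/V_t(s_t)$, with $X_t=1$ on the $P$-null set where one of these values is infinite. Then, $P$-almost surely,

$$\mathbb E_P[X_t\mid z_1,\dots,z_{t-1}]\le1,\qquad\prod_tX_t=\omega^{\alpha-1}/I. \tag{10}$$

We track this product on a geometric grid with $r$ points. Fix $\Theta\ge1$ and put $B=\Theta^{1/r}$. Let $G$ be a smooth nondecreasing function that equals $0$ on $[0,1]$ and $1$ on $[e^{1/H},\infty)$. For $0\le j<r$ and $1\le k<r$, define

$$T_{j0}(X)=1-G(B^{j-1}X),\qquad T_{jk}(X)=G(B^{j-k}X)-G(B^{j-k-1}X).$$

With $\mathbf e_0$ the unit vector of index $0$, the corrected weight is

$$\widetilde\omega=\mathbf e_0^\top\big(\omega_1T(X_1)\big)\cdots\big(\omega_HT(X_H)\big)\mathbf 1. \tag{11}$$

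It has memory $r$ and, for fixed $V_t$, is smooth in the ratios. It equals $1$ when the two policies coincide.

**Theorem 5.1** (*Matching Upper Bound*). *Suppose that $R_{H,r}\le1/e$, and take $\Theta=1/(eR_{H,r})$. On every instance, the weight (11) satisfies $0\le\widetilde\omega\le\omega$, and its plain estimator is $\big((3H+6)R_{H,r},\,2\delta\big)$-accurate.*

**Proof.** The matrix $T(X)$ is nonnegative, and its row $j$ sums to $1-G(B^{j-r}X)$. Send the missing mass to an absorbing state $r$. Given the trajectory, run a Markov chain $J_t$ from $J_0=0$ with the transition matrices $T(X_t)$. Then

$$\widetilde\omega=\omega\,\mathbb P(J_H<r\mid\tau).$$

By the choice of $G$, a move from $j<r$ to $k$ that has positive probability satisfies

$$B^k\le1+B^jX,\qquad\text{and, if }k<r,\quad X\le e^{1/H}B^{k-j+1}. \tag{P.6}$$

The first inequality and (10) give $\mathbb E_P[B^{J_H}]\le H+1$. By Markov's inequality,

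$$\mathbb E_Q|\widetilde\omega-\omega|=\mathbb P_P(J_H=r)\le(H+1)/\Theta.$$

If $\widetilde\omega>0$, some path of the chain with positive probability avoids absorption. Multiplying the second inequality in (P.6) along it gives $\prod_tX_t\le eB^{H+r-1}=e\Theta^{1+\theta}$. Hence, $Q$-almost surely,

$$\widetilde\omega\le M:=(eI\Theta^{1+\theta})^\gamma.$$

Our choice of $\Theta$ gives $IM^{1-\alpha}\le R_{H,r}$ and $ML/n\le R_{H,r}$. Lemma 5.1 bounds the error by $(e(H+1)+3)R_{H,r}$. $\square$

The functions $V_t$ depend on the dynamics, but the proof uses only (10). Suppose that the one-step divergences satisfy

$$\sup_sI_\alpha\big(\pi_{e,t}(\cdot|s)\,\|\,\pi_{b,t}(\cdot|s)\big)\le I_t,\qquad\prod_tI_t\le I. \tag{12}$$

Then one can use $V_t=\prod_{t'\ge t}I_{t'}$ for $t\ge2$, which requires no model. The instances in our lower bounds satisfy (12).

**Corollary 5.1** (*Optimal Exponents*). *Fix $\alpha$, $I$, $H\ge2$ and $r$.*

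*(i) The largest $\beta_1$ for which estimators with memory $r$ achieve exponential concentration, uniformly over instances, is*

$$\beta_1=\frac{(\alpha-1)r}{\alpha r+H-1}.$$

*(ii) Let $n\ge4$, $\delta\le1/16$ and $R_{H,r}\le1$. Up to factors polylogarithmic in $n$, the minimax error of plain non-inflating estimators with memory $r$ is $\min\{\nu\delta^{-1/\alpha},R_{H,r}\}$.*

**Proof.** For the upper bounds, use vanilla IW and Theorem 5.1 at level $\delta/2$, replacing the latter by the zero weight when its hypothesis fails. For the lower bound in (i), take $\delta=n^{-2H}$ in Theorem 3.1. For (ii), use Theorem 3.1 when $\delta\le n^{-2H}$. Otherwise $L\le2H\log n$, and Theorem 4.1 applies. $\square$

### 5.2. Step-wise power mean

**Proposition 5.1.** *Assume (12) and $R:=R_{H,1}<1$, and let $\lambda_t=(R/I_t)^\gamma$. The plain estimator with the harmonic PM weight*

$$w=\prod_{t=1}^H\frac{\omega_t}{1-\lambda_t+\lambda_t\omega_t}$$

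*is $\big((2H+3)R,\,2\delta\big)$-accurate.*

**Proof.** Write $k_t=1/(1-\lambda_t+\lambda_t\omega_t)$. The harmonic mean is at most the arithmetic mean, so $\omega_tk_t\le(1-\lambda_t)\omega_t+\lambda_t$. Conditionally on the past, this gives $\mathbb E_P[k_t]\le1$ and $\mathbb E_Q[(\omega_tk_t)^\alpha]\le I_t$. In particular, $\mathbb E_Q[w^\alpha]\le I$.

Next, $(1-k_t)_+\le\min\{1,\lambda_t\omega_t\}\le(\lambda_t\omega_t)^{\alpha-1}$. Conditionally on the past, we therefore have

$$\mathbb E_P|k_t-1|\le2\,\mathbb E_P(1-k_t)_+\le2R.$$

Telescoping the product gives

$$\mathbb E_Q|w-\omega|\le\sum_t\mathbb E_P\Big[|k_t-1|\prod_{t'<t}k_{t'}\Big]\le2HR.$$

Finally, $w\le\prod_t\lambda_t^{-1}\le M:=(IR^{-H})^\gamma$, for which $IM^{1-\alpha}\le R$ and $ML/n=R$. Apply Lemma 5.1. $\square$

Under (12), PM therefore remains optimal among corrections with memory $1$. For $\alpha=2$, though, the optimal exponent is $1/3$ with two steps, $1/4$ with three steps, and so on.

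## 6. Memory required for subgaussian concentration

We now let $r$ grow with $n$. Theorem 5.1 recovers the rate $R_\infty$ with memory of order $H\log n$ and a constant that depends on $H$. Signed matrices remove both dependences on the horizon.

**Theorem 6.1** (*Horizon-free Correction*). *Let $\delta\le1/e$, $R_\infty\le1$ and $U=\log(n/\delta)$. There is a correction with $0\le\widetilde\omega\le\omega$ and memory at most $16U\log_2(4U)+1$ whose plain estimator is $(42R_\infty,3\delta)$-accurate on every instance, for every horizon. It uses only the ratios $\omega_t$ and the numbers $\alpha$, $I$, $n$ and $\delta$.*

**Proof Sketch.** The harmonic PM multiplies $\omega$ by a logistic function of $\log\omega$. We imitate this function by a trigonometric polynomial of degree $\mathcal O(U\log U)$. Such polynomials form a translation-invariant space, so adding $\log\omega_t$ to the argument is a linear update. Appendix A.2 contains the full proof. $\square$

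**Corollary 6.1.** *Fix $\alpha$ and $I$, let $\delta=n^{-4}$, and let $H\ge2$ depend arbitrarily on $n$. Memory $\mathcal O(\log n\log\log n)$ suffices for error $\mathcal O(R_\infty)$ on all instances. Memory $\Omega(\log n/\log\log n)$ is necessary even for error $R_\infty(\log n)^{\mathcal O(1)}$.*

**Proof.** Sufficiency is Theorem 6.1 at level $\delta/3$. For necessity, pad the two-step instance of Theorem 3.1 with steps that have a single action. Their matrices can be absorbed into $\mathbf b$. Since $R_{2,r}/R_\infty=R_\infty^{-1/(\alpha r+1)}$, Theorem 3.1 forces

$$R_\infty^{-1/(\alpha r+1)}\le r^4(\log n)^{\mathcal O(1)}.$$

We may assume $r\le\log n$. As $\log(1/R_\infty)$ has order $\log n$, taking logarithms gives the claim. $\square$

## 7. Related works

### 7.1. Importance weight transformations

The closest work is [11], whose rate is the case $H=1$ of (3). Truncation [7,15] and logarithmic smoothing [16] also have subgaussian guarantees when applied to the whole weight. Van Parys and Zwart [19] identify optimal error exponents for heavy-tailed mean estimation, with no constraint on how an observation is processed. The bias–Bernstein argument of Lemma 5.1 is the one used in [11,15].

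Daley et al. [3] argue that traces cut independently at each step are inefficient, and they prove convergence results for trajectory-aware traces. Tangri and Calliess [18] bound the loss caused by a per-step clip and compare it with clipping the cumulative weight. Li, Lu and Gao [9] give a bias floor for bounded weights at a single step. To our knowledge, neither a minimax concentration rate for step-wise corrections nor its dependence on memory was known. Table 1 compares the guarantees.

**Table 1.** Error bounds for $\alpha=2$ and fixed $H$, up to constants.

| Correction | Memory | Error |
|---|---|---|
| Vanilla IW [11] | $1$ | $(I/(\delta n))^{1/2}$ |
| Step-wise PM, under (12) | $1$ | $(IL/n)^{1/(H+1)}$ |
| Theorem 5.1 | $r$ | $(IL/n)^{r/(2r+H-1)}$ |
| Theorem 6.1 | $\mathcal O(\log\frac n\delta\log\log\frac n\delta)$ | $(IL/n)^{1/2}$ |
| PM of the whole weight [11] | unbounded | $(IL/n)^{1/2}$ |

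### 7.2. Low rank and approximate counting

The link between products of matrices and the ranks of prefix–suffix matrices is classical for weighted automata [5], algebraic branching programs [13] and tensor trains [14]. Lower bounds for deterministic approximate counting associate intervals of counts with memory states [1,20], and Lemma 3.2 is in that spirit. Lemma 3.3 has to cope, in addition, with cancellation, approximation errors and unbounded entries.

The grid of Section 5.1 resembles the state rounding used to count knapsack solutions [6]. The kernel behind Theorem 6.1 is a fast decreasing polynomial in the sense of Ivanov and Totik [8].

## 8. Discussion and conclusions

The subgaussian guarantee of [11] does not survive step-wise correction with any fixed memory, even at horizon two. The loss is described by replacing the outer exponent $1/\alpha$ of the optimal rate with $1/(\alpha+(H-1)/r)$. At polynomially small $\delta$, roughly logarithmic memory removes it.

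The lower bounds concern estimators of the form (2). They do not cover nonlinear aggregation such as the median of means, or methods that compensate for a cut trace with a learned value function, as Retrace does. We have not determined the logarithmic factors, which become significant when $H$ grows with $n$. The minimax error of corrections that may inflate the weights also remains open for $\delta>n^{-2H}$.

## Appendix A. Proofs and derivations

### A.1. Proofs of Section 4

**Lemma A.1.** *There is $\eta\in(0,1/32]$, depending only on $H\ge2$ and $r$, such that the following holds for every $m$. Suppose that $K$ has rank at most $r$, that $|K|\le2$, and that $|K(x)-1|\le\eta$ whenever $|x|\le m$. Then every integer between $0$ and $m+g$ is the level of some $x$ with $K(x)\ge1/2$.*

**Proof.** We use the supremum norm on rows. Put $\Lambda_0=1$ and, for $1\le t<H$,

$$\xi_t=\frac1{16H\Lambda_{t-1}},\qquad D_t=2(1+2/\xi_t)^r,\qquad\Lambda_t=D_t\Lambda_{t-1}.$$

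Let $\eta=1/(16H\Lambda_{H-1})$.

Fix $t$ and scan the prefixes of length $t$ and level at most $m$, in order of nondecreasing level. Select a row if its distance from the span of the rows selected so far exceeds $\xi_t$. The row of the zero prefix is selected, since its norm is at least $1-\eta$. The selected rows are linearly independent, so there are at most $r$ of them. Their levels are the left endpoints of a partition of $\{0,\dots,m\}$ into at most $r$ intervals.

If $[\ell,h]$ is one of these intervals and $|y|\le h$, then $K_y$ is within $\xi_t$ of a combination $v=\sum_{i\le k}c_iv_i$ of selected rows of level at most $\ell$, listed in order of selection. The selection rule gives

$$|c_k|\le\|v\|/\xi_t,\qquad\|v-c_kv_k\|\le(1+2/\xi_t)\|v\|.$$

Iterating from $\|v\|\le4$, and then evaluating at the zero suffix, we obtain

$$\sum_i|c_i|\le D_t,\qquad\Big|\sum_ic_i-1\Big|\le\xi_t+2\eta D_t. \tag{P.7}$$

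Choose intervals by Lemma 3.2, and take any $x$ with $0\le x_t\le h_t-\ell_{t-1}$ for all $t$. Such points realize every level up to $m+g$. We show by induction on $t<H$ that the row of $(x_1,\dots,x_t)$ is within $t/(16H)$ of a combination $\sum_{|y|\le\ell_t}c_yK_y$ with

$$\sum_y|c_y|\le\Lambda_t,\qquad\Big|\sum_yc_y-1\Big|\le\frac{3t}{16H}.$$

The case $t=0$ is immediate. For the inductive step, append $x_t$ to all prefixes. This does not increase the error, and the new prefixes have level at most $h_t$. Replace each of their rows by its approximation from (P.7). The error grows by at most $\Lambda_{t-1}\xi_t=1/(16H)$, and the absolute sum of the coefficients grows by a factor of at most $D_t$. Their sum changes by at most $\Lambda_{t-1}(\xi_t+2\eta D_t)\le3/(16H)$.

Finally, append $x_H$. All resulting sequences have level at most $m$, so

$$|K(x)-1|\le\tfrac1{16}+\eta\Lambda_{H-1}+\tfrac3{16}<\tfrac12.\qquad\square$$

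**Proof of Theorem 4.1.** With $\eta$ from Lemma A.1, set

$$\zeta=\frac\eta8,\qquad p=\frac1{8Hr\log_2(1/\delta)},\qquad c_0=2^{-H}20^{-2-\gamma},$$

$$\sigma=c_0p^H\min\big\{\nu\delta^{-1/\alpha},\nu^{\alpha/(\alpha+\theta)}\big\},\qquad\epsilon=\zeta\sigma.$$

This $\epsilon$ has the form (9). By Section 3.1, we may assume $\epsilon\ge\nu/4$. The number $Y$ in (6) then satisfies $1\le Y\le c_0/\delta$.

Choose the integer $j$ with $10Y<2^j\le20Y$, so that $1\le j\le\log_2(1/\delta)$. Define $m$ by $m+1=\lceil r+j/\theta\rceil$. Then $g\ge j$ and $m+1\le r+rj\le2r\log_2(1/\delta)$. Moreover,

$$(\sigma2^m)^\theta\le\sigma^\theta2^{H-1+j}\le20\cdot2^{H-1}\frac{\sigma^{\alpha+\theta}}{p^H\nu^\alpha}\le p^{H\theta}.$$

Hence (5) holds.

Suppose that a plain non-inflating estimator with memory $r$ is $(\epsilon,\delta)$-accurate on this instance. All ratios on $\{0,\dots,m\}^H$ are at least $1$, so $|\kappa|\le1$ there. Lemma 3.1(i) gives $|K|\le2$, and $|K-1|\le\eta$ up to level $m$. By Lemma A.1, some $x$ of level $m+j$ has $K(x)\ge1/2$.

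By (6),

$$1\ge nQ(x)=Y^\gamma2^{-(1+\gamma)j}\ge20^{-1-\gamma}/Y\ge80\delta.$$

Thus $\mathbb P(N_x\ge1)\ge nQ(x)/2>4\delta$. Lemma 3.1(ii) with $N=1$ now gives $2^{\gamma j}\le10Y^\gamma$. Since $\gamma\ge1$, this contradicts $2^j>10Y$. $\square$

### A.2. Proofs of Section 6

**Proof of Theorem 6.1.** *The kernel.* Let $T=4U$. For the integers $i\ge0$ with $2^i\le T/2$, put $n_i=\lceil T/2^i\rceil$ and

$$d_i(u)=\frac{\sin(n_i\pi u/T)}{n_i\sin(\pi u/T)},\qquad\varphi(u)=\prod_id_i(u)^{2^{i+2}}.$$

Each $d_i^2$ is a trigonometric polynomial of period $T$ and degree $n_i-1\le T/2^i$, with values in $[0,1]$. Hence $\varphi$ is nonnegative and has degree $d\le2T\log_2T$.

If $2^i\le|u|<2^{i+1}$ and $|u|\le T/2$, then $|d_i(u)|\le T/(2n_i|u|)\le1/2$. It follows that $\varphi(u)\le e^{-|u|}$ for $1\le|u|\le T/2$.

Near zero, $d_i(u)$ is an average of cosines whose arguments are at most $\pi|u|2^{-i}$ in absolute value. So $d_i(u)\ge1-\pi^2u^24^{-i}/2$, and therefore $\varphi(u)\ge1-4\pi^2u^2$. The integral of $\varphi$ over a period is thus at least $2/(3\pi)>1/5$.

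Normalize $\varphi$ to a probability density on $[-T/2,T/2]$. For every $y\ge0$, its mass outside $(-y,y)$ is at most $10e^{-y}$.

*The correction.* Let $M=(nI/L)^{1/\alpha}$. The hypotheses give $1\le M\le n$ and

$$IM^{1-\alpha}=ML/n=R_\infty\ge e^{-U}.$$

Let $\psi$ be the periodic convolution of the normalized kernel with the indicator of the arc $[-2U,\log M]$. It is a trigonometric polynomial of degree at most $d$, with values in $[0,1]$. The tail bound on the kernel yields

$$1-\psi(u)\le10e^u/M+10e^{-U}\ \text{ on }[-U,\log M],\qquad\psi(u)\le10Me^{-u}\ \text{ on }[\log M,U]. \tag{P.8}$$

Define $\widetilde\omega=\omega\,\psi(\log\omega)$, with value $0$ when $\omega=0$. Let $A_t$ be $\omega_t$ times the translation by $\log\omega_t$ on the $(2d+1)$-dimensional space of trigonometric polynomials of degree at most $d$, with $A_t=0$ if $\omega_t=0$. Taking $\mathbf b=\psi$ and letting $\mathbf a^\top$ be evaluation at $0$ gives (1) with the stated memory.

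*The error.* Let $w=\widetilde\omega\,\mathbb 1\{\omega\le e^U\}$. By Markov's inequality, $w=\widetilde\omega$ on all $n$ samples with probability at least $1-ne^{-U}=1-\delta$.

By (P.8), $0\le w\le\min\{\omega,10M\}$. Since $P(\omega<e^{-U})\le e^{-U}$, we also have

$$\mathbb E_Q|w-\omega|\le11e^{-U}+10\,\mathbb E_P\min\{1,\omega/M\}\le11e^{-U}+10IM^{1-\alpha}\le21R_\infty.$$

Lemma 5.1 with cap $10M$ bounds the error by $(21+1+20)R_\infty$, outside a further event of probability $2\delta$. $\square$
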